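# The Exact Limits of Online MAP Inference for Determinantal Point Processes with Memory Independent of the Stream Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the most likely size-$k$ configuration of a determinantal point process can be approximated online. The number of stored vectors may depend on $k$ and on the error parameters, but not on the stream length $n$ or the dimension. Vectors have norm at most one, the objective is the determinant, and an additive error $\eta$ is allowed.

As $\eta\to0$, the best multiplicative factor tends to exactly $2^{k-1}$ in arbitrary order, and to exactly $\max_m(k/m)^m\approx e^{k/e}$ in random order. For random order we also find the trade-off between the two errors. If $\eta=e^{-\ell k}$ with $\ell>0$ fixed and $k$ large, the best factor is $\Theta(e^{k\Phi(\ell)})$, where $\Phi$ is an explicit function that rises from about $0.179$ to $1/e$.

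Below these thresholds, every one-pass algorithm needs $\Omega(n)$ bits. A single deterministic algorithm, with memory exponential in a polynomial of $k$, approaches all three.

## 1 Introduction

A determinantal point process (DPP) on vectors $v_1,\dots,v_n\in\mathbb R^d$ gives a subset $S$ probability proportional to
$$f(S)=\det(V_SV_S^T)=\mathrm{vol}^2(S),$$
where $V_S$ has the vectors of $S$ as rows. MAP inference asks for a $k$-subset that attains the maximum value OPT.

Bhaskara et al. [2020] studied an online version. Each arriving vector is either stored forever or lost, and a solution is maintained among the stored vectors. For vectors of norm at most one, they proposed the guarantee
$$\alpha\cdot f(\mathcal S)+\eta\ \ge\ \mathrm{OPT}.\tag{1}$$
They achieved $\alpha=(k+\log(1/\eta))^{O(k)}$ with $\mathrm{poly}(k,\log(1/\eta))$ stored vectors.

The obstacle they cite to a much smaller $\alpha$ is NP-hardness. That result concerns running time, and does not say how much is lost by forgetting most of the stream. We ask which pairs $(\alpha,\eta)$ are achievable with *any* number of stored vectors independent of $n$ and $d$. We prove the following.

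- **Arbitrary order.** For every $k\ge2$, the optimal factor tends to $2^{k-1}$ as $\eta\to0$.
- **Random order.** The corresponding limit is $R_k=\max_{m\in[k]}(k/m)^m=(1-o(1))e^{k/e}$. Its first values are $R_2=2$, $R_3=3$, $R_4=4$ and $R_5=25/4$.
- **The value of additive error.** In random order, with $\eta=e^{-\ell k}$ and $k$ large, the optimal factor is $e^{k\Phi(\ell)}$ up to constants depending on $\ell$. Additive error of this form can lower the base of the exponent from $1.444\ldots$ towards $1.196\ldots$, and no further.

Theorem 3.1 gives the lower bounds and Theorem 3.2 the upper bounds. Our algorithm stores $2^{\mathrm{poly}(k/\epsilon)}\log^2(2/\eta)$ vectors for accuracy $\epsilon$. It serves to show that the lower bounds are exact, and is not practical for large $k$.

### 1.1 Related work

**Streaming volume maximization.** The closest result is due to Mahabadi et al. [2020]. They show that, for some constant $C>1$, a $C^k$ approximation requires $\Omega(n)$ bits even in random order. Their row-arrival algorithm has factor $O(C'k)^k$ for $f$ and uses $n^{O(1/C')}d$ bits. We close this gap for fixed $k$ and growing $n$, and show that the two arrival orders have different thresholds. Offline, Nikolov [2015] achieves $e^{k+o(k)}$ in polynomial time.

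**Coresets.** Indyk et al. [2018] show that composable coresets of size $\mathrm{poly}(k)$ have optimal factor $k^{k\pm o(k)}$. We borrow their idea of hiding one useful vector in each of several groups. The reduction from volume to directional height is from Mahabadi et al. [2019].

Building on Woodruff and Yasuda [2022], Esfandiari et al. [2024] give online coresets for directional height with distortion $O(\sqrt k)$ times a logarithmic factor. Their lower bound shows that constant distortion needs memory exponential in $k$. They also initialize with short dummy vectors, as we do. Our coreset has distortion $\sqrt2+\epsilon$. This extends from points to subspaces the $\sqrt2$ threshold of Agarwal and Sharathkumar [2015] for farthest neighbors and diameter.

**Techniques.** We use energy increments in the style of Frieze and Kannan [1999] and a sampling argument in the style of Clarkson [1995]. The information-theoretic part of the lower bounds is the standard argument for the Index problem, chained as in Cormode et al. [2019].

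## 2 Preliminaries

Throughout, $k\ge2$, $\epsilon,\eta\in(0,1)$, and stream vectors have norm at most one. We write $\mathrm{OPT}(P)$ for the maximum of $f$ over $k$-subsets of $P$. A set of $k$ stream vectors satisfying (1) is an *$(\alpha,\eta)$-approximation*. *Random order* means a uniformly random permutation of a worst-case multiset.

Our algorithm uses exact real arithmetic, and its memory is counted in vectors. The lower bounds allow any algorithm that keeps $s$ bits between arrivals, with free access to a clock and to random coins. It may discard vectors. The hard streams use a fixed set of $n^{O(k)}$ vectors, so for fixed $k$ a stored vector costs $O(\log n)$ bits.

We write $P_E$ for the orthogonal projection onto $E$. The letter $H$ always denotes a subspace of dimension at most $k-1$. The *directional height* of $P$ is $\mathrm{ht}(P,H)=\max_{u\in P}d(u,H)$. The base times height formula gives the following.

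**Fact 2.1.** *If $d(w,H)\le\rho\cdot\mathrm{ht}(P,H)$ for all $H$, then in any $k$-tuple $w$ can be replaced by a member of $P$ while losing at most a factor $\rho^2$ in $f$.*

For $p\in(0,1)$ and $r\in(0,1]$, define
$$g(p,r)=-p\ln p-(1-p)\ln(1+pr),\qquad \kappa(p,r)=\ln(1-p+pr)-p\ln r\ \ge 0.$$
The trade-off curve is
$$\Phi(\ell)=\sup\{g(p,r):\kappa(p,r)\le\ell\}.$$

**Lemma 2.2.** *For each $\ell>0$ there is a point of $(0,1)^2$ with $\kappa=\ell$ and $g=\Phi(\ell)$. There is also $\lambda=\lambda(\ell)>0$ such that $g-\lambda\kappa\le\Phi(\ell)-\lambda\ell$ everywhere. The limits of $\Phi$ at $0$ and $\infty$ are $\max_p g(p,1)\approx0.179$ and $1/e$.*

The proof is in Section B.1.

## 3 Thresholds for online volume maximization

### 3.1 Hard streams

**Theorem 3.1.** *In each case below, every randomized one-pass algorithm that outputs an $(\alpha,\eta)$-approximation with probability at least $2/3$ needs $\Omega(n)$ bits, even in dimension $O(\log n)$. The implicit constants depend on $k$, $\epsilon$ and $\ell$.*

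1. *The order is arbitrary, $\alpha=(1-\epsilon)2^{k-1}$, and $\eta\le\eta_0$ for a suitable $\eta_0(k,\epsilon)>0$.*
2. *The order is random, $\alpha=(1-\epsilon)R_k$, and $\eta\le(\epsilon/(4k))^{k+1}$.*
3. *The order is random, $\ell>0$, $k\ge k_0(\ell)$, $\eta=e^{-\ell k}$, and $\alpha=c(\ell)e^{k\Phi(\ell)}$ for a suitable $c(\ell)>0$.*

**Outline.** In random order, every vector has a component in a shared space and a component in a private space. Hidden in the stream are $k$ vectors with a common $m$-dimensional private space. Their private components form a tight frame, which gains a factor $k/m$ in each of $m$ directions. The parameter $r$ controls the size of the private components. Decreasing it raises the gap $e^{kg}$ but lowers the optimum $e^{-k\kappa}$.

In arbitrary order, the adversary presents $k-1$ groups. After each group it tilts the rest of the stream away from one member, which gains a factor 2 per group. The full proof is in Section A.

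### 3.2 A matching algorithm

**Theorem 3.2.** *Algorithm 1 (ONLINE-TWINS) is deterministic, never deletes a stored vector, and has the following guarantees.*

1. *In any order and at every time $t\ge k$, its solution is a $((1+\epsilon)2^{k-1},\eta)$-approximation for the vectors seen so far.*
2. *In random order and at each fixed time $t\ge k$, with probability at least $1-\epsilon$, its solution is a $((1+\epsilon)R_k,\eta)$-approximation. On the same event, writing $\eta=e^{-\ell k}$, it is a $((1+\epsilon)^{1+\lambda(\ell)}e^{k\Phi(\ell)},\eta)$-approximation.*
3. *It stores at most $2^{\mathrm{poly}(k/\epsilon)}\log^2(2/\eta)$ vectors.*
4. *Its solution changes $O(\frac k\epsilon(k+\log\frac1\eta))$ times.*

We use the parameters
$$\gamma=2^{-k}\sqrt\eta,\quad \delta=\frac{\epsilon}{10k},\quad \beta=\frac{\delta}{16k},\quad T=\lceil\beta^{-2}\rceil,\quad N=kT^2,$$
$$\tau=\frac{\delta}{2k(N+1)},\quad A=\lceil k\log_2(1/\gamma)\rceil,\quad K=\lceil k(A+N)/\epsilon\rceil .$$

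**Anchors.** Pad $\mathbb R^d$ with extra coordinates, and place $k$ orthogonal *dummy* vectors of length $\gamma$ in them. Let $S$ be the stored set, and let $S^+$ be $S$ together with the dummies.

An *anchor* is a linearly independent $k$-subset $B\subseteq S^+$. A vector $v$ *fits* $B$ if $\mathrm{vol}(B-b+v)\le2\,\mathrm{vol}(B)$ for all $b\in B$. The *scale* of $B$ is $h=\min_{b\in B}d(b,\mathrm{span}(B-b))$.

**Trees.** Each anchor has an overflow list and a tree, initially just a root. A node at depth $j$ carries orthonormal vectors $q_1,\dots,q_j$ orthogonal to $B$, and the subspace $E=\mathrm{span}(B,q_1,\dots,q_j)$. For $v$ fitting $B$, write
$$P_Ev=\sum_{b\in B}c_b\,b+h\sum_{i=1}^jc_iq_i,\qquad d(v,E)=hc_0 .$$
The *label* of $v$ at the node is the list of these coefficients, rounded down to multiples of $\tau$. Vectors with equal labels are *twins*.

A node of depth less than $N$ has one bucket per label. The first vector $u$ to enter a bucket creates a child, whose new direction $q_{j+1}$ is the unit vector along $u-P_Eu$. If $u\in E$, we use a fresh extra coordinate as the direction. Lists and buckets have capacity $K$, and every vector placed in one is stored.

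> **Algorithm 1** ONLINE-TWINS
>
> Create an anchor consisting of the dummies. For each arriving vector $v$:
>
> 1. For every anchor that $v$ does not fit, put $v$ in its overflow list if there is room.
> 2. For every anchor that $v$ fits, consider every node of depth less than $N$ that existed before $v$ arrived. Put $v$ in the bucket of its label if there is room, and create a child if that bucket was empty.
> 3. If $v$ does not fit the newest anchor $B$, create an anchor $B-b+v$ with more than twice the volume. Older anchors remain active.
> 4. If $v$ is among the first $k$ arrivals, store it and add it to the solution $\mathcal S$. Otherwise, if $\mathrm{OPT}(S\cup\{v\})>(1+\delta)\max\{f(\mathcal S),\gamma^2\}$, store $v$ and let $\mathcal S$ be the best $k$-subset of $S$.

The analysis rests on two results.

**Theorem 3.3.** *In any order, every processed vector $v$ satisfies $d(v,H)\le\sqrt2(1+\delta)\,\mathrm{ht}(S^+,H)$ for all $H$.*

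In the terminology of Bhaskara et al., $S$ is therefore a $(\sqrt2(1+\delta),2\gamma)$-core-set for $k$-directional height.

**Lemma 3.4.** *Let $X,Y$ be positive semidefinite $k\times k$ matrices with $X_{ii}+Y_{ii}\le1$ for all $i$. For $M\subseteq[k]$, obtain $Y'$ from $Y$ by zeroing every off-diagonal entry whose row or column is in $M$. Then*
$$\det(X+Y)\le R_k\det(X+Y').\tag{2}$$
*Moreover, for every $\ell>0$ and $\lambda=\lambda(\ell)$,*
$$\det(X+Y)^{1+\lambda}\le e^{k(\Phi(\ell)-\lambda\ell)}\det(X+Y').\tag{3}$$

*Outline of the proof of Theorem 3.2.* On a long path in a tree, there is a stretch where the projections of the optimal vectors barely change. A twin found there has nearly the same projection as its optimal vector, and a residual of nearly the same length in a new direction.

In arbitrary order we substitute twins one at a time. Each substitution costs a factor 2, and step 4 makes the last one unnecessary. In random order one stretch serves all $k$ vectors. Substituting twins then erases the inner products between residuals, and Lemma 3.4 bounds the loss. Full proofs are in Sections B and C. □

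## 4 Conclusion

With memory independent of the stream, the optimal factor for small additive error is $2^{k-1}$ in arbitrary order and $R_k$ in random order. In random order, the curve $\Phi$ describes what larger additive error buys. We do not determine the corresponding curve for arbitrary order, which lies between $\Phi(\ell)$ and $\ln2$. The least memory that reaches the thresholds also remains open.

## References

- P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 2015.
- A. Bhaskara, A. Karbasi, S. Lattanzi, and M. Zadimoghaddam. Online MAP inference of determinantal point processes. *NeurIPS*, 2020.
- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- G. Cormode, J. Dark, and C. Konrad. Independent sets in vertex-arrival streams. *ICALP*, 2019.
- H. Esfandiari, P. Kacham, V. Mirrokni, D. P. Woodruff, and P. Zhong. High-dimensional geometric streaming for nearly low rank data. arXiv:2406.02910, 2024.
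- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 1954.
- P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. arXiv:1807.11648, 2018.
- G. Lindblad. Expectations and entropy inequalities for finite quantum systems. *Comm. Math. Phys.*, 1974.
- S. Mahabadi, P. Indyk, S. Oveis Gharan, and A. Rezaei. Composable core-sets for determinant maximization: A simple near-optimal algorithm. *ICML*, 2019.
- S. Mahabadi, I. Razenshteyn, D. P. Woodruff, and S. Zhou. Non-adaptive adaptive sampling on turnstile streams. arXiv:2004.10969, 2020.
- A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.
- D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790, 2022.

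# Supplementary Material

## A Hard streams – Proof of Theorem 3.1

In each case we build a *null* and a *planted* distribution. Null streams have $\mathrm{OPT}\le f_0$ with probability $1-o(1)$, and planted streams have $\mathrm{OPT}\ge f_1$. The numbers $f_0,f_1$ do not depend on $n$ and satisfy
$$f_1>\alpha f_0+\eta.\tag{4}$$
Testing whether the output has value above $f_0$ then distinguishes the two distributions with advantage $1/3-o(1)$. We fix the algorithm's coins and show that such an advantage needs $s=\Omega(n)$. We assume convenient divisibility of $n$; other lengths follow by inserting zero vectors at random positions.

To reduce the dimension, apply the Johnson–Lindenstrauss lemma to the $n^{O(k)}$ possible vectors. For any fixed $\zeta>0$, it maps them into the unit ball in dimension $O(\log n)$ and changes each inner product by at most $\zeta$. For small $\zeta$, the strict inequality (4) survives.

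Vectors will carry *tags* from a set $U$ of size $n^3$.

**Lemma A.1.** *Let $Z=(Z_1,\dots,Z_w)$ and $z$ consist of independent uniform tags. Obtain $Z'$ from $Z$ by overwriting a uniformly random entry with $z$. For any $\sigma:U^w\to\{0,1\}^s$, the pairs $(\sigma(Z),z)$ and $(\sigma(Z'),z)$ have total variation distance at most $\sqrt{s/w}$.*

*Proof.* If entry $j$ is overwritten, the second pair is distributed as $(\sigma(Z),Z_j)$. The first has the same marginals and independent coordinates. By Pinsker's inequality, their distance is at most $\sqrt{I(\sigma(Z);Z_j)}$. Independence gives $\sum_jI(\sigma(Z);Z_j)\le s$. Average over $j$ and use concavity of the square root. □

### A.1 Arbitrary order

Take orthonormal vectors $e_0$ and $e_{i,z}$, for $i\in[k-1]$ and $z\in U$. Draw independent uniform tags $z_1,\dots,z_{k-1}$ and put $e_i^*=e_{i,z_i}$. For small $\theta>0$, let
$$w_i=e_0-\sum_{j<i}\theta^je_j^*\qquad(1\le i\le k).$$

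The stream has $k-1$ groups of equal size, followed by $w_k$. A member of group $i$ with tag $z$ is the vector $\theta^{k-i}(w_i+\theta^ie_{i,z})$. In the null stream, all members have fresh uniform tags. In the planted stream, a random member of group $i$ has its tag overwritten by $z_i$, for each $i$. Halving all vectors puts them in the unit ball, and we ignore this common factor.

**The gap.** A member of group $i$ equals
$$\theta^{k-i}w_k+\theta^k\big(e_i^*+e_{i,z}+O(\theta)\big).$$
The estimates below hold as $\theta\to0$ with $k$ fixed, uniformly in $n$.

In the null stream, with probability $1-o(1)$, no group $i$ contains the tag $z_i$. Every bracket then has length $\sqrt2+O(\theta)$. There are two kinds of $k$-subsets.

- If the subset contains $w_k$, subtract multiples of it from the other members. Hadamard's inequality gives $f\le(2^{k-1}+O(\theta))\theta^{2k(k-1)}$.
- Otherwise, use a member of the latest group represented to cancel the $w_k$ terms of the others. The multipliers are at most one. This leaves $k-1$ vectors of length $O(\theta^k)$ and one of length $O(\theta)$, so $f=O(\theta^2)\,\theta^{2k(k-1)}$.

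The planted members have brackets $2e_i^*+O(\theta)$. Together with $w_k=e_0+O(\theta)$, they give $f=(4^{k-1}+O(\theta))\theta^{2k(k-1)}$. Thus $f_1/f_0\to2^{k-1}$. Choosing first $\theta$ and then $\eta_0$ small enough gives (4).

**Indistinguishability.** Switch the groups from planted to null one at a time. When switching group $i$, condition on the earlier groups and on $z_1,\dots,z_{i-1}$. The state after group $i$ is a function of that group's tags. The rest of the run is a randomized function of this state and $z_i$. By Lemma A.1, each switch moves the distribution of the final state by $O(\sqrt{ks/n})$. Hence $s=\Omega(n)$. □

### A.2 Random order

Fix $1\le m<k$ and $r\in(0,1]$. Put $p=m/k$ and $\omega=1-p+pr$. By Horn [1954], any vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. So there is a rank-$m$ orthogonal projection $\Pi$ on $\mathbb R^k$ whose diagonal entries all equal $p$.

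Choose $x_1,\dots,x_k\in\mathbb R^{k-m}$ with Gram matrix $(I-\Pi)/\omega$, and $y_1,\dots,y_k\in\mathbb R^m$ with Gram matrix $r\Pi/\omega$. Give every tag its own copy of $\mathbb R^m$, orthogonal to the other copies and to $\mathbb R^{k-m}$. The vector of *type* $i$ and tag $z$ is $x_i+y_i^{(z)}$, where $y_i^{(z)}$ is $y_i$ placed in copy $z$. It has unit length.

The null stream has $n/k$ items of each type, in random order, with independent uniform tags. In the planted stream, one random item of each type has its tag overwritten by a common uniform tag $z$. Both distributions are invariant under permutations, so both are mixtures of random-order instances.

**The gap.** The planted vectors have Gram matrix $(I-\Pi+r\Pi)/\omega$. We may therefore take
$$f_1=r^m/\omega^k=e^{-k\kappa(p,r)}.$$
In the null stream, the tags are distinct with probability $1-o(1)$. Any $k$ items then have Gram matrix $(W+prI)/\omega$, where $W\succeq0$ has rank at most $k-m$ and trace $k-m$. By AM–GM we may take
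$$f_0=(pr)^m(1+pr)^{k-m}/\omega^k,\qquad\text{so that}\qquad f_1/f_0=e^{kg(p,r)}.$$

For case 2, let $m$ attain $R_k$, which forces $m<k$, and set $r=\epsilon/(4k)$. Then $f_1/f_0\ge(1-\epsilon/4)R_k$ and $\eta\le r^{k+1}\le\epsilon f_1/4$. This gives (4).

For case 3, let $(p^*,r^*)$ be the point from Lemma 2.2. Set $m=\lfloor p^*k\rfloor$ and $r=r^*+C/k$. Since $\partial\kappa/\partial r<0$ on $(0,1)^2$, a large enough $C=C(\ell)$ ensures, for all large $k$,
$$\kappa(p,r)\le\ell-1/k,\qquad g(p,r)\ge\Phi(\ell)-O_\ell(1/k).$$
Hence $f_1\ge e\eta$, and $f_1-\eta>f_1/2\ge c(\ell)e^{k\Phi(\ell)}f_0$. This is (4).

**Indistinguishability.** Cut the stream into $10k^2$ equal windows. With probability at least $19/20-o(1)$, the planted items lie in distinct windows and every window has at least $n/(20k^3)$ items of each type. Condition on a type sequence and on windows for the planted items with these properties. Each planted item is then uniform among the items of its type in its window.

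Undo the plantings one at a time, earliest first. At each step, everything before the relevant window is independent of $z$. Condition on it, and on the tags of the other types in the window. The state after the window is a function of the remaining tags, and the rest of the run is a randomized function of this state and $z$. So Lemma A.1 applies.

The total advantage is at most $1/20+o(1)+k\sqrt{20k^3s/n}$, which forces $s=\Omega(n)$. □

## B The determinant inequality – Full proofs

### B.1 Proof of Lemma 2.2

Fix $\lambda>0$ and let $F=g-\lambda\kappa$. We have $F(1/4,1)>1/6$ and $g\le-p\ln p\le1/e$. So wherever $F\ge1/6$, the coordinate $p$ lies in a fixed compact interval $J\subset(0,1)$, and $\kappa\le1/(e\lambda)$. The latter keeps $r$ away from 0. Thus $F$ attains its maximum.

At $r=1$ we have $\partial_r\kappa=0$ and $\partial_rg<0$, so every maximizer is interior. With $z=p/(1+pr)\in(0,1)$, the stationarity equations simplify to
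$$r=\frac{\lambda}{1+\lambda-z},\qquad -\ln z-1+rz+\lambda\ln r=0 .$$
Substitute the first equation into the second. The left side becomes a strictly convex function of $z\in(0,1]$ that vanishes at $z=1$. It has at most one other zero. Since $z$ determines $r$ and $p$, the maximizer is unique. By compactness, it depends continuously on $\lambda$.

As $\lambda\to\infty$, its value of $\kappa$ tends to 0. As $\lambda\to0$, we have $r\le\lambda/(1-p)\to0$ with $p\in J$, so $\kappa\to\infty$. Hence some $\lambda$ gives $\kappa=\ell$. Maximality of $F$ then implies that $g=\Phi(\ell)$ at this point, and that $F\le\Phi(\ell)-\lambda\ell$ everywhere.

As $\ell\to0$, the conditions $p\in J$ and $\kappa=\ell$ force $r\to1$. Since $\kappa(p,1)=0$, this gives the first limit. For the second, take $p=1/e$ and $r\to0$. □

### B.2 Proof of Lemma 3.4

**Reduction to diagonal $Y'$.** We may assume $X+Y\succ0$. Apply a congruence on the coordinates outside $M$ that turns their block of $X+Y$ into the identity and diagonalizes their block of $Y$. Both determinants are multiplied by the same factor, which is at least one by Hadamard's inequality. The diagonal constraint is preserved, and $Y'$ becomes the diagonal part of $Y$.

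So it suffices to treat $Y'=\mathrm{diag}(Y)$. By continuity we also assume $X,Y\succ0$.

**Proof of (2).** Rescale the coordinates so that $Y'=I$, and hence $\mathrm{tr}\,Y=k$. Let $x_i$ be the eigenvalues of $X$, and let $y_i$ be the diagonal entries of $Y$ in an eigenbasis of $X$. Hadamard's inequality gives
$$\det(X+Y)\le\prod_i(x_i+y_i)\le\det(X+I)\prod_i\max\{1,y_i\}.$$
If $m\ge1$ of the $y_i$ exceed one, the last product is at most $(k/m)^m$ by AM–GM. If none does, it equals one.

**Proof of (3).** We use the relative entropy $\mathsf D(U\|V)=\mathrm{tr}\,U(\ln U-\ln V)$, defined for $U,V\succeq0$ with $\mathrm{range}\,U\subseteq\mathrm{range}\,V$. It is homogeneous and jointly convex [Lindblad, 1974], so
$$\mathsf D\Big(\sum_jU_j\,\Big\|\sum_jV_j\Big)\le\sum_j\mathsf D(U_j\|V_j).\tag{5}$$

*Step 1: normalization.* Replace $Y$ by a positive semidefinite matrix with the same diagonal that maximizes $\det(X+Y)$. This can only increase the left side of (3), and it preserves the right side. The program is strictly feasible, so the KKT conditions give a diagonal matrix $\Lambda$ with
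$$\Lambda\succeq(X+Y)^{-1},\qquad\big(\Lambda-(X+Y)^{-1}\big)Y=0.$$

Put $\tilde X=\Lambda^{1/2}X\Lambda^{1/2}$, $\tilde Y=\Lambda^{1/2}Y\Lambda^{1/2}$ and $G=\tilde X+\tilde Y$. Then $G\succeq I$ and $G\tilde Y=\tilde Y$. In particular, $G$ and $\tilde Y$ commute and $\tilde Y\ln G=0$. With $L=I-\tilde Y$ we have $\tilde X=GL$, so $L\succ0$ and $\tilde X=L^{1/2}GL^{1/2}$.

Let $u_i$ be the columns of $L^{1/2}$, and let $p_i=\tilde Y_{ii}\in(0,1)$. Then
$$\|u_i\|^2=1-p_i,\qquad\tilde Y+\sum_iu_iu_i^T=I.$$
Define $r_i\in(0,1]$ by $\tilde X_{ii}=u_i^TGu_i=(1-p_i)/r_i$. Jensen's inequality gives
$$u_i^T(\ln G)u_i\le-(1-p_i)\ln r_i.\tag{6}$$

*Step 2: the optimum.* We have $\ln\det G=\sum_iu_i^T(\ln G)u_i$. The diagonal constraint gives $\Lambda_{ii}\ge G_{ii}=(1-p_i+p_ir_i)/r_i$. By (6),
$$\ln\det(X+Y)=\ln\det G-\sum_i\ln\Lambda_{ii}\le-\sum_i\kappa(p_i,r_i).\tag{7}$$

*Step 3: the loss.* Let $P=\mathrm{diag}(p_i)$ and $W=G^{-1}+\sum_iu_iu_i^T/p_i$. Sylvester's identity gives $\det(\tilde X+P)=\det P\,\det G\,\det W$.

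Set $b_i=p_ir_i/(1+p_ir_i)$ and $C=\tilde Y+\sum_ib_iu_iu_i^T$, so that $I=C+\sum_i(1-b_i)u_iu_i^T$. By (5),
$$-\ln\det W=\mathsf D(I\|W)\le\mathsf D(C\|G^{-1})+\sum_i(1-p_i)(1-b_i)\ln\big((1-b_i)p_i\big).$$
Applying (5) to $\mathsf D(C\|I)$ with $I=\tilde Y+\sum_iu_iu_i^T$, and then using (6), we get
$$\mathsf D(C\|G^{-1})=\mathsf D(C\|I)+\mathrm{tr}(C\ln G)\le\sum_i(1-p_i)\,b_i\ln(b_i/r_i).$$
Both $b_i/r_i$ and $(1-b_i)p_i$ equal $p_i/(1+p_ir_i)$. Therefore
$$\ln\frac{\det(X+Y)}{\det(X+Y')}=-\sum_i\ln p_i-\ln\det W\le\sum_ig(p_i,r_i).\tag{8}$$
Add $\lambda$ times (7) to (8), and apply Lemma 2.2 to each term. This gives (3). □

## C Analysis of ONLINE-TWINS – Full proofs

### C.1 Anchors, twins and memory

Fix an anchor $B$ of scale $h$, and write $v^\perp$ for the component of $v$ orthogonal to $B$. We measure errors in the norm
$$\|x\|_B=\sup_H\frac{d(x,H)}{\mathrm{ht}(B,H)}.$$
Clearly $\|b\|_B\le1$ for $b\in B$.

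**Lemma C.1.**

1. *If $v=\sum_bc_bb+v^\perp$ fits $B$, then $|c_b|\le2$ for all $b$, and $\|v^\perp\|\le2h$.*
2. *Every $x$ satisfies $\|x\|_B\le k\|x\|/h$.*
3. *Suppose $u$ creates a child with direction $q$ at a node with subspace $E$, and $v$ is a twin of $u$ at that node. Then $\|u-P_Ev-d(v,E)q\|_B\le\delta/2$.*

*Proof.* Let $h_b=d(b,\mathrm{span}(B-b))$. Part 1 follows from $f(B-b+v)/f(B)=c_b^2+\|v^\perp\|^2/h_b^2$.

For part 2, fix $H$ and choose a unit vector $y\in\mathrm{span}\,B$ orthogonal to it. In the dual basis, $y=\sum_b\langle y,b\rangle b^*$ with $\|b^*\|=1/h_b$. Since $|\langle y,b\rangle|\le d(b,H)$, we obtain $\mathrm{ht}(B,H)\ge h/k$.

For part 3, note that $u=P_Eu+d(u,E)q$. The coefficients of $u$ and $v$ differ by at most $\tau$ each. By part 2, the error is at most $k\tau+kN\tau=\delta/2$. □

The vector that creates a new anchor is the first entry of the previous anchor's overflow list. So anchors do lie in $S^+$. Their volumes start at $\gamma^k$, more than double each time, and never exceed one. Hence step 3 creates at most $A$ anchors.

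By part 1 of the lemma, a node has at most $(4/\tau+2)^{k+N}$ labels. Each tree therefore has $2^{\mathrm{poly}(k/\epsilon)}$ buckets, each of capacity $K$. After the first $k$ arrivals, step 4 fires at most $\log_{1+\delta}(\gamma^{-2})$ times. This proves parts 3 and 4 of Theorem 3.2.

Write $\mathrm{ALG}=\max\{f(\mathcal S),\gamma^2\}$, which never decreases. A set containing a dummy has $f\le\gamma^2$. So step 4 ensures that, just after $v$ is processed,
$$\mathrm{OPT}(S^+\cup\{v\})\le(1+\delta)\,\mathrm{ALG}.\tag{9}$$

### C.2 Proof of Theorem 3.3

Assume $v$ was not stored, since otherwise there is nothing to prove. Then $v$ fitted the anchor $B$ that was newest when it arrived, and every bucket it was offered to was full. Following its labels from the root gives stored twins $u_1,\dots,u_N$ with orthonormal directions $q_1,\dots,q_N$.

We have $\sum_j\langle v,q_j\rangle^2\le4h^2$. Split the path into $T$ blocks of length $kT$, and choose a block that contributes at most $4h^2\beta^2$. Let $E_0$ be the subspace at its start, and put $x=P_{E_0}v$ and $\rho=d(v,E_0)\le2h$.

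Along this block, $P_Ev$ stays within $2h\beta$ of $x$, and $d(v,E)$ stays within $2h\beta$ of $\rho$. By Lemma C.1, every $j$ in the block satisfies
$$\|u_j-x-\rho q_j\|_B\le\delta/2+4k\beta=3\delta/4.$$

Now fix $H$. The subspace $H+\mathrm{span}(x)$ has dimension at most $k$. So some $q_j$ in the block has a projection onto it of length at most $\beta$. Removing this projection leaves a vector of length at least $1-\beta$ that is orthogonal to $H$ and $x$. Hence
$$d(x+\rho q_j,H)\ge\sqrt{d(x,H)^2+\rho^2}-2\rho\beta .$$
Also, $2\rho\beta\le4k\beta\,\mathrm{ht}(B,H)=\frac\delta4\mathrm{ht}(B,H)$. Combining these estimates,
$$d(v,H)\le d(x,H)+\rho\le\sqrt2\sqrt{d(x,H)^2+\rho^2}\le\sqrt2\big(d(u_j,H)+\delta\,\mathrm{ht}(B,H)\big).$$
Since $u_j\in S$ and $B\subseteq S^+$, the theorem follows. □

### C.3 Proof of Theorem 3.2, part 1

List an optimal set as $v_1,\dots,v_k$ in arrival order, and consider the moment just after $v_k$ is processed. Replace $v_1,\dots,v_{k-1}$ using Theorem 3.3 and Fact 2.1. With (9), this gives
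$$\mathrm{OPT}\le\big(2(1+\delta)^2\big)^{k-1}\mathrm{OPT}(S^+\cup\{v_k\})\le(1+\epsilon)2^{k-1}\mathrm{ALG}.$$
Since $(1+\epsilon)2^{k-1}\gamma^2\le\eta$, inequality (1) follows. □

### C.4 Proof of Theorem 3.2, part 2

Condition on the set of the first $t$ items, and ignore all later items. The order of this set is uniform. Fix an optimal subset $O=\{v_1,\dots,v_k\}$ independently of the order.

**Finding a path.** We follow the run as an observer who knows the items and $O$. Time advances only through *waits*. In a wait, we name a set $C$ of more than $K$ items that have not arrived, and continue until one of them arrives. The wait is *bad* if a member of $O$ arrives during it, including at its last step. Given no earlier bad wait, the first arrival from $C\cup O$ is uniform. So the wait is bad with probability at most $k/K$.

First, while more than $K$ remaining items do not fit the newest anchor, wait for one of them. Each such wait creates an anchor, so there are at most $A$ of them. We end with a newly created anchor $B$ whose overflow list has room for every remaining item that does not fit it. Mark $i$ as *safe* if $v_i$ does not fit $B$.

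Next, start at the root of $B$'s tree and perform $kT$ rounds. In each round, go through the indices $i$ that are not safe. Let $C$ be the set of remaining twins of $v_i$ at the current node.

- If $|C|\le K$, mark $i$ as safe. No item has arrived since the node was created, so its bucket is empty and will take all of $C$.
- Otherwise, wait on $C$. The arriving twin creates a child, and we move to that child.

The path has length at most $k^2T<N$. So, with probability at least $1-k(A+N)/K\ge1-\epsilon$, no wait is bad. Assume this from now on. Then no member of $O$ arrives during the construction, and $v_i$ is stored by time $t$ for every safe $i$.

**Choosing a round.** Let $F=\mathrm{span}(v_1^\perp,\dots,v_k^\perp)$. The directions $q$ on the path are orthonormal, so $\sum_q\|P_Fq\|^2\le k$. Fix a round that contributes at most $1/T\le\beta^2$.

Let $E_0$ be the subspace at the start of this round, and let $M$ be the set of indices that caused a wait in it. For $i\in M$, let $u_i$ be the twin found and $q_i$ its direction. All indices outside $M$ are safe. With $Q=\mathrm{span}(q_i:i\in M)$, we have $\|P_QP_F\|\le\beta$.

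Put $Z=I-P_QP_F$, whose singular values lie in $[1-\beta,1+\beta]$. Since $P_Fv_i=v_i^\perp$ and $Q$ is orthogonal to $B$,
$$Zv_i=v_i-P_Qv_i=x_i+y_i,\qquad x_i=P_{E_0}v_i,\quad y_i\perp E_0+Q .$$
In particular $\|Zv_i\|\le1$. Define
$$w_i=x_i+\|y_i\|q_i\quad(i\in M),\qquad w_i=x_i+y_i\quad(i\notin M).$$

Let $X$ and $Y$ be the Gram matrices of the $x_i$ and the $y_i$. Then the $Zv_i$ have Gram matrix $X+Y$, and the $w_i$ have Gram matrix $X+Y'$, with $Y'$ as in Lemma 3.4. The singular values of $Z$ give
$$\det(X+Y)\ge(1-\beta)^{2k}\,\mathrm{OPT}.\tag{10}$$

**Comparing with stored vectors.** For $i\notin M$, we have $Z^{-1}w_i=v_i\in S$.

For $i\in M$, the vector $v_i$ fits $B$, so $\|P_Qv_i\|\le2h\beta$. The twin $u_i$ was found at a node with $E_0\subseteq E\subseteq E_0+Q$. Hence $P_Ev_i$ is within $2h\beta$ of $x_i$, and $d(v_i,E)$ is within $2h\beta$ of $\|y_i\|$. Lemma C.1 gives $\|u_i-w_i\|_B\le3\delta/4$.

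Moreover, $\|w_i^\perp\|=\|(Zv_i)^\perp\|\le2h$. Therefore
$$\|Z^{-1}w_i-w_i\|=\|Z^{-1}P_QP_Fw_i\|\le4h\beta,$$
and so $\|Z^{-1}w_i-u_i\|_B\le\delta$.

Thus $d(Z^{-1}w_i,H)\le(1+\delta)\,\mathrm{ht}(S^+,H)$ for all $i$ and $H$. Fact 2.1 and (9) now give
$$\det(X+Y')\le(1+\beta)^{2k}(1+\delta)^{2k+1}\,\mathrm{ALG}.\tag{11}$$

**The two guarantees.** Our parameters satisfy
$$\Big(\frac{1+\beta}{1-\beta}\Big)^{2k}(1+\delta)^{2k+1}\le e^{5k\delta}\le1+\epsilon.$$
So (2), (10) and (11) yield $\mathrm{OPT}\le(1+\epsilon)R_k\,\mathrm{ALG}$.

If $\mathrm{OPT}\le\eta$, both guarantees are trivial. Otherwise, $R_k\le\max_m\binom km\le2^{k-1}$ implies $\mathrm{ALG}>\gamma^2$. Hence $\mathrm{ALG}=f(\mathcal S)$, which proves the first guarantee.

For the second, use (3) in place of (2), with $\eta=e^{-\ell k}$:
$$\mathrm{OPT}^{1+\lambda}\le(1+\epsilon)^{1+\lambda}e^{k\Phi(\ell)}\,\eta^{\lambda}f(\mathcal S).$$
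Dividing by $\mathrm{OPT}^\lambda>\eta^\lambda$ completes the proof. □
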